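\documentclass{article}
\usepackage{amsmath,amssymb}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\diam}{diam}

\begin{document}

\title{Tail Probabilities for the Number of Vertices of a Hypercube Slice}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
A $k$-dimensional slice of a hypercube, with fixed orientation and uniformly random translation, has $2^k$ vertices on average. How likely is it to have many more? We prove tail bounds for all of its face numbers that hold for every orientation and do not depend on the dimension of the hypercube. For fixed $k\ge2$, their exponents have the best possible order. For $k=2$, the supremum over all hypercubes and orientations of the probability of at least $m$ vertices is $((2\pi+o(1))/m)^m$.
\end{abstract}

An average describes a typical cross-section of a high-dimensional object only if we also know how far the cross-sections stray from it. Swan \cite{Swan} proved that a random $k$-dimensional slice of an $n$-dimensional hypercube has $2^k$ vertices on average, whatever $n$ and the orientation may be. He observed that slices with very many vertices must therefore be rare. The mean alone, however, bounds the chance of $v$ or more vertices only by $2^k/v$, and it leaves open whether the variance stays bounded as $n$ grows. This note determines how rare such slices are.

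Throughout, $2\le k<n$ and the hypercube is $C:=[0,1]^n$. A slice is a set $C\cap(\tau+L)$, where the orientation $L$ is a $k$-dimensional linear subspace and the translation $\tau$ lies in $N:=L^\perp$. It is nonempty when $\tau$ lies in the orthogonal projection $P_N(C)$. We use the two distributions considered in \cite{Swan}.
\begin{itemize}
\item Under $\PP_L$, the orientation $L$ is fixed and $\tau$ is uniform in $P_N(C)$.
\item Under $\PP_{\rm iso}$, the orientation is first chosen from the rotation-invariant distribution, and then $\tau$ is uniform in $P_N(C)$.
\end{itemize}
Let $f_j$ be the number of $j$-dimensional faces of the slice, so that $f_0$ counts vertices and $f_{k-1}\le 2n$ counts facets. The letters $c$ and $B$ denote positive constants that depend \emph{only on $k$} and may change from line to line.

Swan's theorem is the case $j=0$ of the identity
\begin{equation}\label{mean}
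\EE_L f_j=2^{k-j}\binom kj\qquad\text{for every }L,
\end{equation}
which will come out of the first step of our argument. Our main results are the following four estimates.
\begin{itemize}
\item \emph{Facets.} For all integers $1\le m\le 2n$,
\begin{equation}\label{facets}
c^m\,m^{-m/(k-1)}\le\sup_L\PP_L(f_{k-1}\ge m)\le B^m\,m^{-m/(k-1)}.
\end{equation}
\item \emph{Vertices of planar slices.} For $k=2$ and all integers $1\le m\le2n$,
\begin{equation}\label{plane}
\frac{c}{m^2}\Big(\frac{2\pi}{m}\Big)^m\le\sup_L\PP_L(f_0\ge m)\le e^{Bm^{2/3}}\Big(\frac{2\pi}{m}\Big)^m.
\end{equation}
\item \emph{Vertices and other faces in any dimension.} Let $0\le j<k$ and $r:=\min(k-j,\lfloor k/2\rfloor)$. For $v\ge B$,
\begin{equation}\label{faces}
\exp(-Bv^{1/r}\log v)\le\sup_L\PP_L(f_j\ge v)\le\exp(-c\,v^{1/r}\log v),
\end{equation}
where the upper bound holds for all $n$ and the lower bound for $n\ge Bv^{1/r}$.
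\item \emph{Isotropic slices.} For all integers $1\le m\le2n$,
\begin{equation}\label{iso}
c^m\,m^{-2m/(k-1)}\le\PP_{\rm iso}(f_{k-1}\ge m)\le B^m\,m^{-2m/(k-1)}.
\end{equation}
\end{itemize}
By averaging, the upper bounds in \eqref{facets}--\eqref{faces} hold for any distribution of orientations, provided the translation is then uniform. In particular, \emph{every} moment of the number of vertices is bounded independently of $n$ and of the orientation. For $k=3$ we have $f_0=2f_2-4$ almost surely. So for $v\le 4n-4$ the chance of at least $v$ vertices is $v^{-v/4}e^{O(v)}$ in the worst orientation and $v^{-v/2}e^{O(v)}$ for an isotropic slice.

For comparison, the earlier work on random slices that we know of concerns expected face numbers. Lonke \cite{Lonke} treats slices through the center of the cube, and Schange \cite{Schange} treats slices of simplices and crosspolytopes through a fixed point; see \cite{BM} for an overview of cube slices. The closest tail estimates belong to a different model, the typical cell of a stationary Poisson hyperplane tessellation of $\RR^k$, whose mean face numbers are classically given by \eqref{mean} as well \cite{SW}. Bonnet, Calka and Reitzner \cite{BCR} showed that, for a well-spread distribution of directions, this cell has $m$ facets with probability $m^{-2m/(k-1)}e^{O(m)}$, with constants depending on that distribution. Hilhorst and Calka \cite{HC} give finer asymptotics in the isotropic planar case. Estimate \eqref{iso} says that isotropic slices follow the Poisson rate for every $n$, all the way up to $m=2n$. Estimate \eqref{facets} says that the exponent is halved in the worst orientation. The reason is that a single random coordinate can then produce two opposite facets.

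\medskip
To begin, we describe a slice in terms of independent random variables. Let $A$ be an $n\times k$ matrix whose columns form a basis of $L$, and let $a_1,\dots,a_n\in\RR^k$ be its rows. The map $x\mapsto t+Ax$ identifies the slice through a point $t\in C$ with an intersection of slabs containing the origin,
\[
K=K(t):=\bigcap_{i=1}^nH_i,\qquad H_i:=\{x\in\RR^k:-t_i\le\langle a_i,x\rangle\le1-t_i\}.
\]
Let $q_i\in\{0,1,2\}$ be the number of facets of $K$ that lie in the boundary of $H_i$.

For a $k$-subset $I$ of $\{1,\dots,n\}$ put $D_I:=|\det(a_i)_{i\in I}|$. Put also $D:=\sum_ID_I$ and $g:=\sqrt{\det A^TA}$, and write $V_d$ for $d$-dimensional volume. If $F$ is a face of $C$ obtained by fixing the coordinates in $I$, then $V_{n-k}(P_N(F))=D_I/g$. Indeed, the parallelotope spanned by the columns of $A$ and the standard basis vectors $e_i$, $i\notin I$, has volume $D_I$, and its base in $L$ has volume $g$. For almost every $\tau$, then, the flat $\tau+L$ misses all such faces with $D_I=0$, as well as all faces of dimension less than $n-k$. In that case each vertex of the slice has exactly $k$ coordinates in $\{0,1\}$, and the corresponding $a_i$ are linearly independent. So the slice is almost surely a simple $k$-polytope, and $f_{k-1}=\sum_iq_i$.

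Now choose $\xi\in\RR^k$ outside the span of any $k-1$ of the rows, and call $\langle\xi,x\rangle$ the height of $x$. When $D_I>0$, write $\xi=\sum_{i\in I}\xi_ia_i$; all the $\xi_i$ are nonzero. Let $F_I$ be the face of $C$ on which, for $i\in I$, the $i$th coordinate is $0$ if $\xi_i>0$ and $1$ if $\xi_i<0$. Consider a vertex of the slice on one of the $2^k$ faces obtained by fixing the coordinates in $I$. The edge that frees coordinate $i$ goes upward exactly when that coordinate has the same value as on $F_I$. Hence the vertex is the lowest one exactly when it lies on $F_I$. Almost every slice has a unique lowest vertex, so the sets $P_N(F_I)$ partition $P_N(C)$ up to null sets, and $V_{n-k}(P_N(C))=D/g$.\footnote{This is the partition of a zonotope into parallelotopes \cite{Shephard} on which Swan's proof rests. Labeling cells by their lowest vertices is a standard device for hyperplane tessellations \cite[Chapter 10]{SW}.}

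Each of these $2^k$ faces is therefore hit with probability $D_I/D$, and $\binom kl$ of them give a vertex with $l$ upward edges. Such a vertex is the lowest vertex of $\binom lj$ faces of dimension $j$. Summing over $I$ gives $\EE_Lf_j=\sum_l\binom kl\binom lj=2^{k-j}\binom kj$, which is \eqref{mean}.

The partition also tells us how to sample a slice. For $D_I>0$, let $\PP_I$ be the distribution under which $t$ is uniform on $F_I$. Let $\PP_\emptyset$ be the one under which $t$ is uniform on $C$.\footnote{Intersections of independently shifted slabs also occur in the theory of consistent reconstruction \cite{PW}, where the question is their size.} In both cases the $t_i$ with $i\notin I$ are independent and uniform on $[0,1]$. For any event $E$ that depends only on the slice,
\begin{equation}\label{mix}
\PP_L(E)=\sum_{I:\,D_I>0}\frac{D_I}{D}\,\PP_I(E)=\EE_\emptyset\Big[\frac{\one_E}{D\,V_k(K)}\Big].
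\end{equation}
The first equality is the partition. The second holds because $P_N(t)$ has density $gV_k(K)$ under $\PP_\emptyset$, whereas the uniform density on $P_N(C)$ is $g/D$.

\medskip
Although the slabs are independent, the numbers $q_i$ are not. We will separate them by first specifying the approximate shape of $K$. Write $h_K(u):=\max_{x\in K}\langle u,x\rangle$ for the support function. Bronshtein's theorem on metric entropy \cite{Bronshtein} says that, for $0<\varepsilon\le1$, the nonempty compact convex subsets of a ball of radius $\rho$ in $\RR^k$ can be partitioned into at most
\begin{equation}\label{entropy}
\exp\big(B\varepsilon^{-(k-1)/2}\big)
\end{equation}
Borel classes of \emph{precision} $\delta=\varepsilon\rho$. By this we mean that any two members $K,K'$ of a class satisfy $|h_K(u)-h_{K'}(u)|\le\delta|u|$ for all $u$.

Fix a class $\mathcal K$ of precision $\delta$ and a member $K_0$, and set
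\[
w_i:=h_{K_0}(a_i)+h_{K_0}(-a_i),\qquad\delta_i:=\delta|a_i|.
\]
We always have $h_K(a_i)\le1-t_i$ and $h_K(-a_i)\le t_i$, with equality when the corresponding hyperplane carries a facet. So $K(t)\in\mathcal K$ has three consequences.
\begin{itemize}
\item Each $t_i$ lies in $X_i:=[h_{K_0}(-a_i)-\delta_i,\ 1-h_{K_0}(a_i)+\delta_i]$, which has length at most $(1-w_i)_++2\delta_i$.
\item If $q_i\ge1$, then $t_i$ lies in the set $Y_i$ of points within $\delta_i$ of $h_{K_0}(-a_i)$ or of $1-h_{K_0}(a_i)$. This set has measure at most $4\delta_i$.
\item If $q_i=2$, then $|w_i-1|\le2\delta_i$.
\end{itemize}
Each of these conditions involves only one slab. For a parameter $z\ge1$ we record the first two in the function
\begin{equation}\label{phi}
\phi_i:=\one_{X_i}(t_i)+z\one_{Y_i}(t_i),\qquad\int_0^1\phi_i\,dt_i\le(1-w_i)_++6z\delta_i.
\end{equation}

To make the estimates uniform in $L$, we choose the basis with care. The function $\sum_i|\langle a_i,x\rangle|$ is a norm on $\RR^k$, so by John's theorem \cite{Schneider} we may choose $A$ so that $|x|\le\sum_i|\langle a_i,x\rangle|\le\sqrt k\,|x|$ for all $x$. Apply the upper bound to the standard basis vectors and the lower bound to a diameter of $K_0$. This gives
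\begin{equation}\label{john}
\sum_i|a_i|\le k^{3/2},\qquad\sum_iw_i\ge\diam K_0,\qquad D\le\Big(\sum_i|a_i|\Big)^k\le B.
\end{equation}

We can now prove the upper bound in \eqref{facets}. Fix $I$, either empty or with $D_I>0$, and let $p$ be the number of $i\notin I$ with $q_i\ge1$. For an integer $R\ge1$, consider the sets $K(t)$, $t\in C$, with $R-1\le\diam K(t)<R$. They lie in the ball of radius $R$ about the origin, and we divide them into classes of precision $\varepsilon R$. Each $K_0$ is itself of the form $K(t)$, so $w_i\le1$ for all $i$, and hence $\sum_{i\notin I}w_i\ge R-1-k$. On the event $K\in\mathcal K$ we have $z^p\le\prod_{i\notin I}\phi_i$. By independence,
\[
\EE_I[z^p;\,K\in\mathcal K]\le\prod_{i\notin I}(1-w_i+6z\delta_i)\le\exp\big(k+1-R+6k^{3/2}z\varepsilon R\big).
\]
Taking $\varepsilon=1/(12k^{3/2}z)$ and summing over the classes with \eqref{entropy}, we obtain
\begin{equation}\label{master}
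\EE_I[z^p;\,R-1\le\diam K<R]\le\exp\big(Bz^{(k-1)/2}-R/2\big).
\end{equation}
Now sum over $R$. Since $f_{k-1}\le2k+2p$, Markov's inequality gives
\[
\PP_I(f_{k-1}\ge m)\le z^{k-m/2}\exp\big(Bz^{(k-1)/2}\big).
\]
With $z=m^{2/(k-1)}$ the right side is at most $B^mm^{-m/(k-1)}$. By \eqref{mix}, the same bound holds for $\PP_L$.

\medskip
For lower bounds it is easier to work with $\PP_\emptyset$. Taking $z=1$ in \eqref{master} shows that $\PP_\emptyset(\diam K\ge R)\le Be^{-R/2}$. When $\diam K<R$, we have $DV_k(K)\le BR^k$ by \eqref{john}. So \eqref{mix} gives, for every integer $R\ge1$,
\begin{equation}\label{transfer}
\PP_L(E)\ge cR^{-k}\big(\PP_\emptyset(E)-Be^{-R/2}\big).
\end{equation}
Neither side depends on the basis of $L$, so we may now use any basis, and we may also average over $L$. Choose $R$ to be a large constant multiple of $m^2$. We see that it suffices to prove the lower bounds in \eqref{facets} and \eqref{iso} with $t$ uniform on $C$.

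As in the Poisson case \cite{BCR}, we produce facets from hyperplanes that nearly touch a sphere. Let $\theta=c\,m^{-1/(k-1)}\le1$ with $c$ small. A maximal packing argument gives caps $U_1,\dots,U_m$ of radius $\theta$ on $S^{k-1}$ such that the $2m$ caps $\pm U_l$ are at mutual distance at least $\theta$. Each has normalized area at least $c/m$. For $\rho>0$ put
\[
W:=[\rho,\ \rho(1+\theta^2/2)].
\]
Suppose that some of the half-spaces defining $K$ have the form $\langle u,x\rangle\le s$, with $s\in W$ and with the unit normals $u$ in distinct caps $\pm U_l$. Suppose that all the other half-spaces contain the ball of radius $2\rho$ about the origin. Then \emph{each half-space of the first kind gives a facet.} Indeed, the point $su$ has norm less than $2\rho$, and for any other normal $u'$ of the first kind,
\[
\langle u',su\rangle\le\rho(1+\theta^2/2)(1-\theta^2/2)<\rho.
\]
So $su$ lies on one bounding hyperplane and strictly inside all the other half-spaces.

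The lower bound in \eqref{facets} follows quickly. For $m\le2k$, a coordinate subspace gives probability $1$. Otherwise let $d=\lceil m/2\rceil$, choose $a_l\in U_l$ for $l\le d$ so that they span $\RR^k$, and let the remaining rows be zero. If $|t_l-\frac12|\le\theta^2/16$ for all $l\le d$, then our criterion with $\rho=\frac12-\theta^2/16$ gives $2d$ facets. This event has probability $(\theta^2/8)^d\ge c^mm^{-m/(k-1)}$, as required.

\medskip
To find the constant $2\pi$ in \eqref{plane}, we look more closely at the slabs that contribute two sides. Let $k=2$, and let $J$ be a set of $d\ge3$ indices for which the $t_j$ are independent and uniform. Let $E_J$ be the event that $Q:=\bigcap_{j\in J}H_j$ is a polygon with $2d$ sides. We claim that, whatever the vectors $a_j$ may be,
\begin{equation}\label{double}
\PP(E_J)\le\Big(\frac{\pi}{d-2}\Big)^{2d-4}.
\end{equation}

We may assume that $E_J$ is nonempty, so that the $a_j$, $j\in J$, are pairwise linearly independent. Replacing $(a_j,t_j)$ by $(-a_j,1-t_j)$ does not change $H_j$. After such replacements and relabeling, $a_1,\dots,a_d,-a_1,\dots,-a_d$ are in counterclockwise order. For $1\le j\le d$ put $a_{j+d}:=-a_j$, $h_j:=1-t_j$ and $h_{j+d}:=t_j$. Read indices modulo $2d$, and let $\Delta_j:=\det(a_j,a_{j+1})>0$. On the line $\langle a_j,x\rangle=h_j$, the two neighboring lines cut out a segment of signed length $|a_j|\lambda_j$, where
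\begin{equation}\label{side}
\lambda_j=\frac{h_{j-1}}{\Delta_{j-1}}+\frac{h_{j+1}}{\Delta_j}-\frac{\det(a_{j-1},a_{j+1})}{\Delta_{j-1}\Delta_j}\,h_j.
\end{equation}
If $Q$ has $2d$ sides, then all the $\lambda_j$ are positive. Conversely, if they are all positive, these segments form a closed path that turns left through a total angle $2\pi$. The path then bounds a convex $2d$-gon, which is $Q$.

Since $h_j+h_{j+d}=1$, the sum $\mu_j:=\lambda_j+\lambda_{j+d}$ does not depend on $t$. On $E_J$ we have $0<\lambda_j<\mu_j$. For $2\le j\le d-1$, once $t_1,\dots,t_j$ are given, this confines $t_{j+1}$ to an interval of length $\mu_j\Delta_j$. By the inequality of arithmetic and geometric means,
\[
\PP(E_J)\le\prod_{j=2}^{d-1}\mu_j\Delta_j\le\bigg(\frac{\big(\sum_{j=1}^d\mu_j\big)\big(\sum_{j=1}^d\Delta_j\big)}{(d-2)^2}\bigg)^{d-2}.
\]
Both sums are areas. For any $t$ in $E_J$, the difference body $M:=Q-Q$ is the $2d$-gon $\{x:|\langle a_j,x\rangle|\le1\text{ for }1\le j\le d\}$. Its $j$th side has length $|a_j|\mu_j$ and lies on a line at distance $1/|a_j|$ from the origin, so $V_2(M)=\sum_{j=1}^d\mu_j$. Its polar $M^\circ$ has the vertices $\pm a_j$, so $V_2(M^\circ)=\sum_{j=1}^d\Delta_j$. The Blaschke--Santal\'o inequality \cite{Schneider} states that $V_2(M)V_2(M^\circ)\le\pi^2$ for every origin-symmetric planar convex body, and \eqref{double} follows.\footnote{The same inequality is classically used to bound the mean number of vertices of the zero cell of a Poisson hyperplane tessellation \cite[Chapter 10]{SW}.}

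For $|J|\le2$, let $E_J$ be the sure event. Since $(a/y)^y\le e^{a/e}$ for all $a,y>0$, the bound \eqref{double} implies, for every $J$ and every $Z\ge1$,
\begin{equation}\label{gamma}
Z^{2|J|}\,\PP(E_J)\le\Gamma:=Z^4e^{2\pi Z/e}.
\end{equation}

Now return to the basis satisfying \eqref{john} and to the classes used for \eqref{master}, with $\varepsilon$ still to be chosen. Let $z\ge8$, $\eta:=z^{-1/3}$ and $Z:=z/\sqrt{1-\eta}$, so that $Z\le z+z^{2/3}$. Given $I$ and a class $\mathcal K$, let $T:=\{i\notin I:w_i\ge1-2\delta_i\}$. If $K\in\mathcal K$, then the set $J=\{i\notin I:q_i=2\}$ is contained in $T$. Moreover $E_J$ holds almost surely, because deleting other slabs cannot destroy a side. As $f_0=f_1=\sum_i q_i$, we get
\[
z^{f_0-4}\,\one_{\{K\in\mathcal K\}}\le\sum_{J\subseteq T}z^{2|J|}\,\one_{E_J}\prod_{i\notin I\cup J}\phi_i.
\]
The factors in each term are independent, and $z^{2|J|}\PP(E_J)\le\Gamma(1-\eta)^{|J|}$ by \eqref{gamma}. Using \eqref{phi}, then $\one_T(i)\le w_i+2\delta_i$, and then \eqref{john}, we find
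\begin{align*}
\EE_I[z^{f_0-4};\,K\in\mathcal K]
&\le\Gamma\prod_{i\notin I}\big(1-w_i+6z\delta_i+(1-\eta)\one_T(i)\big)\\
&\le\Gamma\prod_{i\notin I}(1-\eta w_i+8z\delta_i)\\
&\le\Gamma\exp\big(-\eta(R-3)+24z\varepsilon R\big).
\end{align*}
Take $\varepsilon=\eta/(48z)$. The last line is then at most $\Gamma e^{3-\eta R/2}$, and by \eqref{entropy} there are at most $\exp(Bz^{2/3})$ classes for each $R$. Summing over the classes and over $R$, and averaging over $I$, gives
\[
\EE_Lz^{f_0}\le\exp\big(2\pi z/e+Bz^{2/3}\big).
\]
For $m\ge19$, Markov's inequality with $z=em/(2\pi)\ge 8$ yields the upper bound in \eqref{plane}. Smaller $m$ are covered by increasing $B$.

The matching lower bound comes from the most symmetric orientation. The case $m\le4$ is again settled by a coordinate plane, so let $d=\lceil m/2\rceil\ge3$. Appending zero rows to $A$ does not change the distribution of the face numbers, so we may take $n=d$. Let $\alpha:=\pi/d$ and $a_j:=(\cos j\alpha,\sin j\alpha)$. Then $g=d/2$ and $V_{d-2}(P_N(C))=D/g<d$.

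Parametrize the flats $t+L$ by $y\in N$, where $t_j=\frac12-y_j$, and extend $y$ by $y_{j+d}=-y_j$. Formula \eqref{side} and the criterion following it do not require $t\in C$, and here they give
\[
\lambda_j\sin\alpha=1-\cos\alpha+(Sy)_j,\qquad(Sy)_j:=y_{j-1}+y_{j+1}-2y_j\cos\alpha.
\]
So the slice is a $2d$-gon exactly when $Sy$ lies in the open cube of side $2-2\cos\alpha$ centered at the origin of $\RR^d$. The operator $S$ on $\RR^d$ is symmetric. Its eigenvectors are $(e^{\sqrt{-1}(2l+1)j\alpha})_j$ for $0\le l<d$, with eigenvalues $2\cos((2l+1)\alpha)-2\cos\alpha$. Its kernel, coming from $l=0$ and $l=d-1$, is $L$, so $S$ maps $N$ onto $N$. In the Chebyshev factorization
\[
\prod_{l=0}^{d-1}\big(2\cos\beta-2\cos((2l+1)\alpha)\big)=2\cos d\beta+2,
\]
divide by $(2\cos\beta-2\cos\alpha)^2$ and let $\beta\to\alpha$. This gives $|\det(S|_N)|=d^2/(4\sin^2\alpha)$. By Vaaler's theorem \cite{Vaaler}, every section of a unit cube through its center has volume at least $1$ in its own dimension. Therefore
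\[
\PP_L(f_0=2d)\ge\frac{4\sin^2\alpha}{d^3}\,(2-2\cos\alpha)^{d-2}\ge\frac cd\Big(\frac\pi d\Big)^{2d},
\]
where we used $2-2\cos\alpha\ge\alpha^2(1-\alpha^2/12)$. Since $2d$ is $m$ or $m+1$, this completes the proof of \eqref{plane}.

\medskip
We return to general $k$ and deduce \eqref{faces}. A simple $k$-polytope with $m$ facets has at most $\binom m{k-j}$ faces of dimension $j$. By the upper bound theorem \cite{McMullen}, it also has at most $Bm^{\lfloor k/2\rfloor}$ faces in all. Hence $f_j\ge v$ forces $f_{k-1}\ge c\,v^{1/r}$, and the upper bound follows from \eqref{facets}.

For the lower bound, let $m=\lceil v^{1/r}\rceil$. Take $L$ to be the direct sum of $r$ copies of the plane just constructed and $k-2r$ coordinate axes, on disjoint sets of coordinates. There is room for this when $n\ge Bv^{1/r}$. The slice is then a product of $r$ independent polygons and $k-2r$ segments. With probability at least $\exp(-Bm\log m)$, every polygon has at least $m$ sides. Since $r\le k-j\le k$, we can write $k-j$ as a sum of codimensions, $1$ or $2$ for each polygon and $0$ or $1$ for each segment. Products of faces with these codimensions give at least $m^r\ge v$ faces of dimension $j$.

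\medskip
It remains to prove \eqref{iso}. We now let $a_1,\dots,a_n$ be independent standard Gaussian vectors, which makes $L$ rotation-invariant. For the lower bound, \eqref{transfer} allows us to take $t$ uniform on $C$, so that the slabs are independent and identically distributed. The $i$th slab is described by its direction $a_i/|a_i|$ and by the distances
\[
s_i^+:=(1-t_i)/|a_i|,\qquad s_i^-:=t_i/|a_i|
\]
from the origin to its two walls. The direction is uniform and independent of $(s_i^+,s_i^-)$, and this pair has a positive continuous density on $(0,\infty)^2$. Call the slab \emph{idle} if both distances are at least $2\rho$. For $\rho\le\frac12$, this has probability $\EE(1-4\rho|a_i|)_+\ge e^{-B\rho}$. We apply our facet criterion in two cases, using the bound $n!/(n-d)!\ge(n/e)^d$ for $d\le n$.
\begin{itemize}
\item If $n\ge m$, take $\rho=m/(8n)$. Say that a slab has \emph{type $l$} if its direction is in $U_l$, $1\le|a_i|\le2$, and $s_i^+\in W$. Then $s_i^-\ge\frac12-\frac3{16}>2\rho$. Each type has probability at least $c\rho\theta^2/m\ge c\theta^2/n$. The chance that there is one slab of each type $1,\dots,m$ and that all others are idle is at least $(n/e)^m(c\theta^2/n)^me^{-B\rho n}\ge c^m\theta^{2m}$.
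\item If $m/2\le n<m$, take $\rho=\frac12$ and $d=\lceil m/2\rceil$. Say that a slab has \emph{type $l$} if its direction is in $U_l$ and both $s_i^\pm$ are in $W$. Each type has probability at least $c\theta^4/m$. The chance that there is one slab of each type $1,\dots,d$ and that all others are idle is at least $(n/e)^d(c\theta^4/m)^de^{-Bn}\ge c^m\theta^{2m}$.
\end{itemize}
In either case $K$ has at least $m$ facets, and the lower bound in \eqref{iso} follows.

For the upper bound we keep the Gaussian basis, since its rows are independent, and so we need a substitute for \eqref{john}. Let $G$ be the event that all eigenvalues of $A^TA$ are at least $n/4$. Its probability is positive for each $n$ and tends to $1$ by the law of large numbers, so it is at least $c$. By rotation invariance, $G$ is independent of $L$. Hence
\[
\PP_{\rm iso}(f_{k-1}\ge m)\le B\,\EE\big[\one_G\,\PP_L(f_{k-1}\ge m)\big].
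\]
On $G$ we have $\diam K\le2$, because $C$ has diameter $\sqrt n$. We also have $D\ge g\ge(n/4)^{k/2}$ by the Cauchy--Binet formula. If $n\le m^2$, this gives $D\ge c\,(n/m)^k$.

If $n>m^2$, let $\bar D$ be the average of $\min(1,D_I)$ over all $k$-subsets $I$. Its mean is a positive constant depending only on $k$, and Hoeffding's inequality for $U$-statistics \cite{Hoeffding} gives $\PP(\bar D\le\EE\bar D-s)\le\exp(-2\lfloor n/k\rfloor s^2)$ for $s>0$. So $D\ge\binom nk\bar D\ge c\,n^k$ outside an event of probability at most $e^{-cm^2}$. In both cases, \eqref{mix} and symmetry give
\begin{equation}\label{reduce}
\PP_{\rm iso}(f_{k-1}\ge m)\le Be^{-cm^2}+Bm^k\,\EE\big[D_I\,\PP_I(f_{k-1}\ge m,\ \diam K\le2)\big],
\end{equation}
where $I=\{1,\dots,k\}$. Here we take $\xi=e_1$, which is almost surely admissible, so that $F_I$ depends only on $a_1,\dots,a_k$.

Condition on these $k$ vectors, and write $\EE'$ for the expectation over the remaining independent pairs $(a_i,t_i)$. For $R=1,\dots,2n+1$, consider all compact convex sets that contain the origin and have diameter in $[(R-1)/n,R/n)$. Divide them into classes of precision $\delta=\varepsilon R/n$, choosing the classes and their members $K_0$ without reference to $A$. On the event $K\in\mathcal K$ we have $z^{q_i}\le\psi_i$, where
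\[
\psi_i:=\phi_i+z^2\,\one_{Y_i}(t_i)\,\one_{\{|w_i-1|\le2\delta_i\}}
\]
depends only on $(a_i,t_i)$.

We estimate the mean of $\psi_i$ for $i>k$. First, $w_i$ is at least $\diam K_0$ times the absolute value of a standard normal variable. As $\diam K_0\le3$, it follows that $\EE'(1-w_i)_+\le1-c_1(R-1)/n$ for some absolute constant $c_1>0$. Next, given the direction of $a_i$, the condition $|w_i-1|\le2\delta_i$ confines $1/|a_i|$ to an interval $\Lambda$ of length $4\delta$. Since $|a_i|$ has density proportional to $x^{k-1}e^{-x^2/2}$,
\[
\EE'\big[|a_i|;\ 1/|a_i|\in\Lambda\big]\le B\int_{\Lambda\cap(0,\infty)}s^{-k-2}e^{-1/(2s^2)}\,ds\le B\delta.
\]
Thus the second facet of a slab now costs a second factor of $\delta$. Together with \eqref{phi} and the bound $4\delta|a_i|$ on the measure of $Y_i$, this gives
\[
\EE'\psi_i\le1-c_1(R-1)/n+B(z\delta+z^2\delta^2).
\]
Take $\varepsilon=\gamma/z$, so that $z\delta=\gamma R/n\le3\gamma$. If $\gamma$ is small enough in terms of $k$, then $\EE'\psi_i\le\exp(-c_1(R-2)/(2n))$. There are $n-k\ge n/(k+1)$ independent factors, so $\EE'\prod_{i>k}\psi_i\le Be^{-cR}$. Summing over the classes and over $R$ yields
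\[
\EE'\big[z^{f_{k-1}-2k};\ \diam K\le2\big]\le\exp\big(Bz^{(k-1)/2}\big).
\]
Apply Markov's inequality with $z=m^{2/(k-1)}$ and insert the result into \eqref{reduce}. Since $\EE D_I\le B$ and $e^{-cm^2}\le B^mm^{-2m}$, we obtain the upper bound in \eqref{iso}, and all four estimates are proved.

\medskip
Finally, \eqref{mean}--\eqref{faces} hold with the same constants for any $n$-dimensional parallelotope in place of $C$, because an invertible affine map carries a uniformly translated slice to a uniformly translated slice. We have not determined the analog of the constant $2\pi$ for $k\ge3$, nor the leading constant in the exponent of \eqref{faces} for vertices when $k\ge4$.

\end{document}
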